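\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heading}[1]{\par\bigskip\centerline{\textbf{#1}}\nopagebreak\medskip}
\newcommand{\pf}[1]{\par\medskip\noindent\textit{#1.}\ }
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}

\title{\textbf{Inertial Mirror Descent and the Least Time\\ of Convex Minimization under Bounded Force}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the inertial mirror descent (IMD) of A.~Nazin can be improved. A rate in continuous time has no meaning until the clock is fixed. We therefore bound the acceleration of the point at which the function is observed, and admit every method that uses only what it has seen along its trajectory. For Lipschitz convex functions on $\RR^d$ with $d\gg\eps^{-2}$, the least time to reach accuracy $\eps$ is $(1+o(1))\sqrt{2/\eps}$. IMD, which is a time-changed form of Nesterov's differential equation, attains it with the exact constant. In smaller dimension a new inertial cutting-plane algorithm needs only time $d^{1/4+o(1)}$, provided $\ln(1/\eps)=d^{o(1)}$. An exact minimizer can be reached in time $O((d\ln 2d)^{3/4})$. The exponents $1/4$ and $3/4$ are optimal.
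\end{abstract}

\heading{1. The idea: inertial mirror descent with bounded force}

Let $f:\RR^d\to\RR$ be convex and $1$-Lipschitz in the Euclidean norm, with a minimizer $x^*$ such that $\|x^*\|\le1$, and put $f^*=f(x^*)$. Denote the class of these functions by $\mathcal F_d$. Let $g(x)$ be the subgradient of least norm. It is a Borel function of $x$, and $\|g(x)\|\le1$. The gradient of
\[
W(\zeta)=\max_{\|y\|\le1}\{\langle\zeta,y\rangle-\|y\|^2/2\}
\]
is the projection onto the unit ball. Consider the IMD system of \cite{Nazin} in a time variable $\tau$, with inertia parameter $\mu_\tau=\tau$ and a small delay $h>0$:
\begin{eqnarray}
\zeta'(\tau)&=&-g(y(\tau)),\qquad \zeta(\tau)=0\ \mbox{ for }\tau\le0,\label{imd1}\\
\tau y'(\tau)+y(\tau)&=&z(\tau):=\nabla W(\zeta(\tau-h)),\qquad y(0)=0.\label{imd2}
\end{eqnarray}
The delay serves only to make the system well posed for nonsmooth $f$. Indeed, $y(\tau)=\tau^{-1}\int_0^\tau z$, so the solution is determined successively on intervals of length $h$, and $y=0$ on $[0,h]$.

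\begin{remark}\rm
Without the delay and the projection, the substitution $\tau=s^2/4$ turns \eqref{imd1}--\eqref{imd2} into $Y''+(3/s)Y'+\nabla f(Y)=0$, the continuous limit of Nesterov's method \cite{SBC}. Mirror versions appear in \cite{KBB,WWJ}. As observed in \cite{WWJ}, the same curve can be given any rate of convergence by running it faster. To compare methods, one must charge for speeding up.\hfill$\square$
\end{remark}

The Lyapunov argument of \cite{Nazin} survives the delay. Wherever $f(y(\tau))$ is differentiable, the subgradient inequality on both sides of $\tau$ shows that its derivative is $\langle g(y),y'\rangle$. Also $\|z-\nabla W(\zeta)\|\le h$. Hence, almost everywhere,
\[
\frac{d}{d\tau}\bigl[\tau(f(y)-f^*)\bigr]\le\langle g(y),z-x^*\rangle
\le-\frac{d}{d\tau}\bigl[W(\zeta)-\langle\zeta,x^*\rangle\bigr]+h .
\]
Since $W(0)=0$ and $W(\zeta)-\langle\zeta,x^*\rangle\ge-1/2$, integration gives
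\begin{equation}\label{lyap}
f(y(\tau))-f^*\le\frac1{2\tau}+h.
\end{equation}

Now let a particle of unit mass follow this curve under a force of at most one. For $Y(s)=y(s^2/4)$ we have
\[
Y'=\frac2s\,(z-y),\qquad Y''=\frac{dz}{d\tau}-\frac3s\,Y'.
\]
The function $z$ is $1$-Lipschitz with values in the unit ball, and $y$ is its mean. So $\|z-y\|\le\min\{2,\tau/2\}$, that is,
\[
\frac3s\,\|Y'\|\le2\psi(s),\qquad \psi(s):=\min\{3/8,\;6/s^2\}.
\]
Choose the clock $\dot s=1/(1+\psi(s))$, $s(0)=0$, and put $x(t)=Y(s(t))$. Then $\ddot s=-\psi'(s)\dot s^3$ lies between $0$ and $3\dot s^2/s$, so
\[
\|\ddot x\|=\Bigl\|\dot s^2\,\frac{dz}{d\tau}-\Bigl(\frac{3\dot s^2}{s}-\ddot s\Bigr)Y'\Bigr\|
\le\frac{1+2\psi}{(1+\psi)^2}\le1 .
\]
Since $\int_0^\infty\psi=3$, we have $s(t)\ge t-3$, and \eqref{lyap} becomes
\begin{equation}\label{imdrate}
f(x(t))-f^*\le\frac{2}{(t-3)^2}+h,\qquad t>3 .
\end{equation}
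The question is whether any other way of applying the same force does better.

\heading{2. Minimum-time optimization problem}

Call a trajectory $x:[0,\infty)\to\RR^d$ \emph{admissible} if $x(0)=\dot x(0)=0$ and $\dot x$ is $1$-Lipschitz. A \emph{method} assigns an admissible trajectory $x^f$ to each $f\in\mathcal F_d$, subject to one condition.

\medskip
{\bf Assumption (locality).} \textit{If $f,\tilde f\in\mathcal F_d$ coincide in a neighborhood of $x^f([0,t])$, then $x^{\tilde f}=x^f$ on $[0,t]$.}
\medskip

Thus a method observes $f$ continuously and without noise, remembers everything and computes for free. It need not be given by a differential equation. For $\eps\ge0$ define
\[
T(d,\eps)=\inf\{T:\ \mbox{some method has } f(x^f(T))-f^*\le\eps\mbox{ for all }f\in\mathcal F_d\}.
\]
For Lipschitz constant $L$, radius $R$ and acceleration bound $a$, the least time is $\sqrt{R/a}\;T(d,\eps/(LR))$. Our task is to determine $T(d,\eps)$.

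\begin{remark}\label{limit}\rm
Limits of methods are methods. Admissible trajectories form a compact set under locally uniform convergence. Given methods $x_1,x_2,\dots$, let $x^f$ be the limit of $x_k^f$ along a fixed free ultrafilter. Suppose $\tilde f=f$ on an open set containing $x^f([0,t])$. For a set of indices $k$ in the ultrafilter, this open set contains $x_k^f([0,t])$, and so $x_k^{\tilde f}=x_k^f$ on $[0,t]$. Hence the limit is local. We use this nonconstructive step only to put $h=0$ and $\eps=0$.\hfill$\square$
\end{remark}

\begin{remark}\rm
The number of oracle calls needed on $\mathcal F_d$ is roughly $\min\{\eps^{-2},d\ln(1/\eps)\}$ \cite{NY}. This does not bound $T(d,\eps)$ from below, because observations are free here. The closest earlier lower bounds in continuous time are those of Muehlebach and Jordan \cite{MJ}. They concern local linear rates of autonomous equations of fixed order, with the clock normalized through the linearization. Work on nested convex body chasing \cite{ABCGL,BKLLS} bounds the length of a path. Length does not control time under bounded force, since many short moves are expensive.

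We borrow three ideas. Hard functions made of shifted coordinates come from \cite{NY,Nem94}; see also \cite{Ball}. Gaussian-weighted centers of gravity, which move little under a cut, come from \cite{BKLLS}, where a recursion on small scales is also used. Testing a convex combination of a known point and a point of a localization set is the basic step of accelerated level methods \cite{Lan}. Movement bounds for nested sets have recently been applied to oracle complexity in \cite{MG}.\hfill$\square$
\end{remark}

\heading{3. Main results}

Below, $c$ and $C$ are positive absolute constants, and $C_\theta$ depends only on $\theta$.

\begin{theorem}\label{th1}
In every dimension there is a method, a limit of \eqref{imd1}--\eqref{imd2} in the clock of Section~1, with $f(x(t))-f^*\le2/(t-3)^2$ for all $t>3$ and $f\in\mathcal F_d$. Hence $T(d,\eps)\le\sqrt{2/\eps}+3$. If $\eps\to0$ and $d\eps^2\to\infty$, then
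\[
T(d,\eps)=(1+o(1))\sqrt{2/\eps}.
\]
\end{theorem}

In physical units the best possible error in large dimension is $(2+o(1))LR^2/(at^2)$. IMD attains it without knowing the horizon. The next two theorems describe smaller dimensions.

\begin{theorem}\label{th2}
For all $d\ge1$, $0<\eps\le1/2$ and $0<\theta\le1$,
\begin{eqnarray}
T(d,\eps)&\ge&c\,\min\Bigl\{\eps^{-1/2},\ d^{1/4}\ln^{1/2}\Bigl(e+\frac1{\eps\sqrt d}\Bigr),\ d^{3/4}\Bigr\},\label{low}\\
T(d,\eps)&\le&C_\theta\,d^{1/4+\theta/2}\,\ln^{2+1/\theta}(d/\eps).\label{up}
\end{eqnarray}
\end{theorem}

\begin{theorem}\label{th3}
There is a method that comes to rest at an exact minimizer of every $f\in\mathcal F_d$ by time $C(d\ln2d)^{3/4}$. For $0\le\eps\le e^{-d}$,
\[
c\,d^{3/4}\le T(d,\eps)\le C(d\ln2d)^{3/4}.
\]
\end{theorem}

Taking $\theta$ arbitrarily small in \eqref{up} and using Theorem~\ref{th1}, we obtain the counterpart of the Nemirovsky--Yudin complexity law.

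\begin{Coro}
If $d\to\infty$, $\eps\le1/2$ and $\ln(1/\eps)\le d^{o(1)}$, then
\[
T(d,\eps)=\min\{\eps^{-1/2},\,d^{1/4}\}\cdot d^{o(1)} .
\]
\end{Coro}

There is also a consequence for stochastic optimization in discrete time. Let the observation $\xi_k$ at $x_k$ satisfy $\|\xi_k\|\le1$ and have conditional mean in $\partial f(x_k)$. Consider algorithms in which $x_0=x_1=0$, the point $x_{k+1}$ is a function of $\xi_1,\dots,\xi_k$, and $\|x_{k+1}-2x_k+x_{k-1}\|\le a$.

\begin{Coro}\label{stoch}
If $at^2\ge1$ and $d$ is large enough, the minimax value of $\mathbb E f(x_t)-f^*$ is of order $t^{-1/2}+(at^2)^{-1}$. So inertia costs nothing in order exactly when $a\gtrsim t^{-3/2}$.
\end{Coro}

We do not determine the exponent when $\ln(1/\eps)=d^{\,p}$ with $0<p<1$. We also make no claim about the arithmetic cost of the cutting-plane algorithms, which use exact centers of gravity.

\heading{4. Lower bounds}

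When a new direction first appears in $f$, the particle has neither displacement nor velocity along it. Moving a distance $\delta$ in that direction then takes time $\sqrt{2\delta}$.

\begin{lemma}\label{chain}
Let $h>0$, $0<\lambda_i\le1$ and $0<\delta_i<u_i$ for $i=1,\dots,n$. Put $c_i=\lambda_i(u_i-\delta_i)$ and $t_i=\sum_{j\le i}\sqrt{2\delta_j}$. Suppose that
\begin{equation}\label{cond}
\sum_{i=1}^n u_i^2\le1,\qquad \lambda_{i+1}(u_{i+1}+h^2/8)<c_i\quad(i<n),
\end{equation}
and that $n=1$ or $d\ge n+2+t_n/h$. Then for every method there is $f\in\mathcal F_d$ with $f(x^f(t))-f^*\ge c_n$ for all $t\le t_n$.
\end{lemma}

\pf{Proof} We choose orthonormal vectors $v_1,\dots,v_n$ one at a time and put
\[
f_i(x)=\max\Bigl\{0,\ \max_{j\le i}\lambda_j(u_j+\langle v_j,x\rangle)\Bigr\}.
\]
The function $f_i$ vanishes at $-\sum_{j\le i}u_jv_j$, so $f_i\in\mathcal F_d$ and $f_i^*=0$. We maintain the inequality $f_i(x^{f_i}(t))\ge c_i$ on $[0,t_i]$. For $i=1$ it holds with any $v_1$, because $\langle v_1,x(t)\rangle\ge-t^2/2$.

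Given $x=x^{f_i}$, choose $v_{i+1}$ orthogonal to $v_1,\dots,v_i$, to $x(t_i)$ and $\dot x(t_i)$, and to all $x(kh)$ with $k$ an integer and $0<kh\le t_i$. These are fewer than $d$ conditions. The function $\langle v_{i+1},x(t)\rangle$ has a $1$-Lipschitz derivative and vanishes on a partition of $[0,t_i]$ of mesh at most $h$. So it is at most $h^2/8$ there.

By \eqref{cond}, the new affine piece is strictly below $f_i$ on $x([0,t_i])$. Locality gives $x^{f_{i+1}}=x$ on $[0,t_i]$, where the value is at least $c_i>c_{i+1}$. On $[t_i,t_{i+1}]$ we have
\[
\langle v_{i+1},x^{f_{i+1}}(t)\rangle\ge-(t-t_i)^2/2\ge-\delta_{i+1},
\]
so the new piece is at least $c_{i+1}$. Take $f=f_n$.\hfill$\Box$

\pf{Proof of Theorem \ref{th1}} The upper bound follows from \eqref{imdrate} and Remark~\ref{limit}. For the lower bound fix $0<\eta<1$, and take $n=\lfloor1/(3\eps^2)\rfloor-1$, $\lambda_i=1$ and
\[
u_i=3^{-1/2}n^{-1/6}i^{-1/3},\quad \delta_i=(1-\eta)(u_i-u_{i+1}),\quad h^2=\eta(u_n-u_{n+1}).
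\]
Since $\sum_{i\le n}i^{-2/3}\le3n^{1/3}$ and the differences $u_i-u_{i+1}$ decrease, \eqref{cond} holds. Moreover $c_n>u_{n+1}\ge(3n+3)^{-1/2}\ge\eps$. From $i^{-1/3}-(i+1)^{-1/3}\sim i^{-4/3}/3$ we get
\[
t_n\sim\sqrt{2(1-\eta)}\,(3n)^{1/4}\sim\sqrt{2(1-\eta)/\eps},\qquad t_n/h=O(n/\sqrt\eta).
\]
The condition on the dimension therefore holds once $d\eps^2$ is large, and then $T(d,\eps)\ge t_n$. Let $\eta\to0$.\hfill$\Box$

\pf{Proof of \eqref{low}} Put
\[
n=\max\bigl\{1,\lfloor\min\{d,\eps^{-2}\}/4\rfloor\bigr\},\quad u=n^{-1/2},\quad
\rho=\min\Bigl\{\frac12,\ \frac{\ln(u/\eps)}{3n}\Bigr\}.
\]
Take $u_i=u$, $\delta_i=\rho u$, $h^2=8\rho u$ and $\lambda_i=e^{-3\rho(i-1)}$. Condition \eqref{cond} holds because $(1+\rho)/(1-\rho)<e^{3\rho}$ for $0<\rho\le1/2$. Also $t_n/h=n/2$, and $d\ge4n$ when $n\ge2$. Since $c_n>e^{-3\rho n}u\ge\eps$, Lemma~\ref{chain} gives
\[
T(d,\eps)\ge\sqrt{2\rho}\;n^{3/4}=\min\Bigl\{n^{3/4},\ n^{1/4}\sqrt{\tfrac23\ln(u/\eps)}\Bigr\}.
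\]
It remains to note that $n\asymp\min\{d,\eps^{-2}\}$ and $u/\eps\ge\max\{2,1/(\eps\sqrt d)\}$.\hfill$\Box$

\begin{remark}\rm
Randomization does not improve the dimension-free constant in Theorem~\ref{th1}. For a measurable randomized method, take $v_1,\dots,v_n$ to be a uniformly random orthonormal system. The trajectory $x=x^{f_i}$ depends only on the random seed and $v_1,\dots,v_i$, so $\mathbb E\int_0^{t_n}|\langle v_{i+1},\ddot x\rangle|\,dt\le t_n/\sqrt{d-n}$. As $d\to\infty$, its position and velocity along $v_{i+1}$ tend to zero in probability, uniformly on $[0,t_n]$. The comparisons with $c_i$ in \eqref{cond} are strict. Hence the induction goes through, with an arbitrarily small loss in each $c_i$, with probability tending to one.\hfill$\square$
\end{remark}

\heading{5. Algorithm of exact minimization}

Write $B(p,R)$ for the closed ball. Fix $p\in\RR^d$, $0<r\le R$ and an integer $m\ge6d\ln(eR/r)$. Let $\gamma$ be the Gaussian measure with mean $p$ and covariance $(3R^2/m)I$. Put $G_0=\RR^d$, and let the \emph{center} $z_i$ be the mean of $\gamma$ conditioned on $G_i$. A \emph{cut} with normal $v_i\ne0$ produces
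\[
G_{i+1}=G_i\cap\{y:\langle v_i,y-z_i\rangle\le0\}.
\]

\begin{lemma}\label{cuts}
For any normals, $\|z_j-z_i\|\le R\sqrt{6|j-i|/m}$, and $G_m$ contains no ball $B(y,r)$ with $y\in B(p,R)$.
\end{lemma}

\pf{Proof} We use two published facts. A half-space containing the mean of a log-concave density has probability at least $1/e$ \cite[Lemma~5.12]{LV}. Conditioning a Gaussian measure on a convex set does not increase the variance of any linear form \cite{BL}. The first fact gives
\[
1/e\le\gamma(G_{i+1})/\gamma(G_i)\le1-1/e .
\]
Let $\mathbb E_i$ denote expectation under $\gamma$ conditioned on $G_i$. An exponential tilt of this measure is a translate of $\gamma$ conditioned on $G_i$. By the second fact, the Hessian of $v\mapsto\ln\mathbb E_ie^{\langle v,y-z_i\rangle}$ is at most $(3R^2/m)I$. Restricting the expectation to $G_j$, $j\ge i$, and using Jensen's inequality, we find
\[
\langle v,z_j-z_i\rangle-(j-i)\le\ln\mathbb E_ie^{\langle v,y-z_i\rangle}\le\frac{3R^2}{2m}\|v\|^2 .
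\]
Optimizing in $v$ proves the first claim.

For the second, Markov's inequality gives $\gamma(B(p,R))\ge1/2$. If $\|y-p\|\le R$, the symmetry of the ball and the radial monotonicity of the density give
\[
\gamma(B(y,r))\ge e^{-m/6}\gamma(B(p,r))\ge\tfrac12e^{-m/6}(r/R)^d\ge e^{-m/3}.
\]
On the other hand $\gamma(G_m)\le(1-1/e)^m<e^{-m/3}$.\hfill$\Box$

\pf{Proof of Theorem \ref{th3}} The lower bound follows from \eqref{low} and the monotonicity of $T(d,\eps)$ in $\eps$. For the upper bound put $q=(20d)^4$ and $m=\lceil6d\ln(eq)\rceil$, so that $2m\le\sqrt q$. Fix a depth $N$ and let $R_k=2q^{k-N}$ for $0\le k\le N$. A flight of length $l$ from rest to rest takes time $2\sqrt l$.

We construct procedures ${\rm Sep}_k(p)$ that start and end at rest at $p$, stay in $B(p,5R_k)$, and take time at most $14m^{3/4}\sqrt{R_k}$. Each returns a unit vector $v$ such that
\begin{equation}\label{margin}
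\langle v,x^*-p\rangle\le-R_k,
\end{equation}
unless it has queried a point with $f-f^*\le R_0$.

${\rm Sep}_0(p)$ queries $p$ and returns $g(p)/\|g(p)\|$, or any unit vector if $g(p)=0$. Property \eqref{margin} follows from the subgradient inequality and $\|g(p)\|\le1$.

For $k\ge1$ use the centers of Lemma~\ref{cuts} with $R=R_k$ and $r=R_{k-1}$. For $i=0,\dots,m-1$, fly to $z_i$, call ${\rm Sep}_{k-1}(z_i)$, and cut with the vector $v_i$ that it returns. Then fly back to $p$. The polyhedron
\[
Q=\{y:\ \langle v_i,y-z_i\rangle\le-R_{k-1}\mbox{ for all }i<m\}
\]
consists of points $y$ with $B(y,R_{k-1})\subset G_m$, so it misses $B(p,R_k)$. Return a unit vector $v$ with $\langle v,y-p\rangle\le-R_k$ on $Q$. If no point with $f-f^*\le R_0$ was queried, then $x^*\in Q$, and \eqref{margin} holds. The particle stays within $\sqrt6R_k+5R_{k-1}\le5R_k$ of $p$. The time is at most
\[
m\cdot14m^{3/4}\sqrt{R_k/q}+2m(6/m)^{1/4}\sqrt{R_k}+2\cdot6^{1/4}\sqrt{R_k}\le14m^{3/4}\sqrt{R_k}.
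\]

For ${\rm Sep}_N(0)$, property \eqref{margin} is impossible, because $R_N=2$ and $\|x^*\|\le1$. So the best queried point has error at most $2q^{-N}$. Fly there and stop. The total time is at most $14\sqrt2\,m^{3/4}+2\sqrt{10}$, whatever $N$ is. Let $N\to\infty$ and apply Remark~\ref{limit}.\hfill$\Box$

\heading{6. Inertial algorithm with cuts}

We first explain the idea. Stopping at each of $m$ centers costs time of order $m^{3/4}$. Suppose instead that the particle heads toward the current center $z$, as in the IMD equation $\mu\dot x+x=z$. A cut then changes the required velocity by about $1/(\mu\sqrt m)$. All the corrections together take time $\sqrt m/\mu$, which suggests $\mu\approx m^{1/4}$.

However, during a correction the particle overshoots, and $f$ may rise far above the level already reached. Going back after every cut is too slow, so the lost level must be regained in flight. This is a problem of the original kind in a moving frame, and we solve it by recursion.

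Fix $\eps$ and $\theta$. Let $m$ be the least power of two with $m\ge6d\ln(e/\eps)$, and put
\[
\sigma=\sqrt{6/m},\qquad M=\ln(4m/\eps),\qquad \kappa=4e^{-M}=\eps/m,\qquad S=B(x^*,\eps).
\]
All procedures below share one sequence of at most $m$ cuts, as in Lemma~\ref{cuts} with $p=0$, $R=1$, $r=\eps$. The current center is denoted by $z$. Thus $\|z\|\le\sqrt6$, and $k$ consecutive cuts move $z$ by at most $\sigma\sqrt k$. Let $K$ be the least power of two with $K^\theta\ge2^{14}$, and put
\[
b_*=4(2^{18}KM)^{2/\theta},\qquad H=10b_* .
\]

A \emph{line} is an affine function of time with values in $\RR^d$. The particle is \emph{on} a line if it has the same position and velocity. We repeatedly use the following rule.

\medskip
{\bf Joining rule.} \textit{If the position and velocity differ from those of a line by at most $\alpha s^2$ and $\alpha s$, the particle can be put on the line in time $s$ with acceleration at most $10\alpha$.}
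\medskip

Indeed, if the differences are $e_0$ and $e_1$, let the deviation at elapsed time $rs$, $0\le r\le1$, be $(1-3r^2+2r^3)e_0+s(r-2r^2+r^3)e_1$.

A \emph{guide} on an interval $I=[t_0,t_0+\Delta]$ is a pair of functions
\[
P(t,y)=P(t,0)+\lambda(t)y\in\RR^d,\qquad \phi(t)\in\RR,
\]
both affine in $t$, with $0\le\lambda\le1$ on $I$. Its line is $t\mapsto P(t,z)$. The guide is \emph{sound} if
\[
f(P(t,y))\le\phi(t)\qquad\mbox{for all }t\in I,\ y\in S .
\]

\begin{lemma}\label{catch}
For each power of two $b$ there is a procedure ${\rm Catch}(b)$ with the following properties. Suppose it is given a guide on $I$ with $\lambda\le\Lambda$, and the particle is on the line of the guide at time $t_0$.
\begin{enumerate}
\item[(i)] The acceleration is at most $A=Hb^{1+\theta}\sigma\Lambda/\Delta^2$. The procedure ends within $I$, either in failure after exactly $b$ cuts or in success after fewer.
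\item[(ii)] On success at time $t$, the point $(t,x(t))$ lies in the convex hull of the points $(t',P(t',z'))$, where $t'\in I$ and $z'$ runs over the centers during the call.
\item[(iii)] If the guide is sound, every cut retains $S$, and success at time $t$ implies $f(x(t))\le\phi(t)+\kappa b$.
\end{enumerate}
\end{lemma}

\pf{Proof} We call $b$ the quota and use induction on it.

\pf{Step 1: small quotas} Let $b<b_*$. Query the present point $x=P(t,z)$. If $f(x)\le\phi(t)$, declare success. Otherwise cut with normal $g(x)$, or with any normal if $g(x)=0$. Declare failure if this is the $b$-th cut. If it is not, join the new line in time $\Delta/b$ and repeat.

A cut changes the position of the line by at most $\Lambda\sigma$ and its velocity by at most $\Lambda\sigma/\Delta$. So the acceleration is at most $10b^2\sigma\Lambda/\Delta^2\le A$. Claim (ii) is clear. If the guide is sound and $f(x)>\phi(t)$, then for $y\in S$
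\[
\lambda(t)\langle g(x),y-z\rangle\le f(P(t,y))-f(x)<0 .
\]
Hence $g(x)\ne0$ and the cut retains $S$. This proves (iii).

\pf{Step 2: the algorithm for $b\ge b_*$} Let $b_0$ be the power of two in $[\sqrt b,2\sqrt b)$. Put
\[
n=b/K,\qquad \nu=\frac{\Delta}{24b},\qquad b_j=2^jb_0,\qquad s_j=\nu b_j,
\]
\[
D_0=\nu n/M,\qquad D_j=\Delta/2\quad(j\ge1).
\]
By the choice of $b_*$,
\begin{equation}\label{big}
(b/b_0)^\theta\ge2^{18}KM,\qquad\mbox{and hence}\qquad n/b_0\ge4M .
\end{equation}
Let $\bar z$ be the center at time $t_0$, and let $\bar x(t)=P(t,\bar z)$.

The procedure makes at most $K$ \emph{attempts}. Each starts on the line $\bar x$, and between attempts the particle rejoins $\bar x$ in time $\nu n$. An attempt keeps an \emph{anchor} $(t_p,p)$, initially the present time and position, and a \emph{rung} $j$, initially $0$. It repeats the following \emph{stage}.
\begin{enumerate}
\item With $\omega(t)=(t-t_p)/D_j$, form
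\begin{eqnarray*}
\widetilde P(t,y)&=&(1-\omega(t))\,p+\omega(t)\,P(t_p+D_j,y),\\
\widetilde\phi(t)&=&(1-\omega(t))f(p)+\omega(t)\,\phi(t_p+D_j).
\end{eqnarray*}
\item Join the line $\widetilde P(\cdot,z)$ in time $s_j$. We call it the line of the stage.
\item Call ${\rm Catch}(b_j)$ with the guide $(\widetilde P,\widetilde\phi)$ on the next interval of length $s_j$.
\item On success, move the anchor to the present time and position, and replace $j$ by $\max\{j-1,0\}$. On failure, keep the anchor and replace $j$ by $j+1$.
\end{enumerate}
At its $n$-th cut, counting those of all inner calls, the attempt is abandoned at once, together with its unfinished calls. The procedure succeeds when one attempt has had $n/b_0$ successes on rung $0$. It fails when $K$ attempts have been abandoned, that is, after exactly $b$ cuts.

Rung $0$ approaches the given guide quickly. The higher rungs fly almost parallel to it and recover the level of the anchor.

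\pf{Step 3: duration} Consider one attempt. Rung $j$ is reached only after failures on rungs $0,\dots,j-1$, which make $b_j-b_0<n$ cuts. All quotas are powers of two, so $b_j\le n<b$, and the induction hypothesis is available.

The quotas of the failed stages add up to at most $n$. The successes on a rung $j\ge1$ are no more numerous than the failures on rung $j-1$, so their quotas add up to at most $2n$ over all $j\ge1$. The successes on rung $0$ contribute at most $n$, and so does the current stage. A stage lasts at most $2\nu b_j$. Thus an attempt and the return to $\bar x$ take at most $11\nu n$, and the whole procedure takes at most $11\nu b<\Delta/2$. In particular, $t_p+D_j\in I$.

At the start of a stage on rung $j$, the age $t-t_p$ of the anchor is at most $2s_j$. Indeed, it is zero initially and after a success, and after a failure on rung $j-1$ it is at most $4s_{j-1}=2s_j$. So on the interval of the inner call
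\begin{equation}\label{omega}
s_j/D_j\le\omega(t)\le4s_j/D_j\le1 .
\end{equation}
The last inequality follows from \eqref{big} for $j=0$ and from $b_j\le n$ for $j\ge1$. Hence $(\widetilde P,\widetilde\phi)$ is a guide there, and its coefficient of $y$ is at most $4s_j\Lambda/D_j$.

\pf{Step 4: position} The first anchor of each attempt lies in the convex hull described in (ii). Each point $(t,\widetilde P(t,z'))$ on the interval of the inner call is a convex combination of the anchor and $(t_p+D_j,P(t_p+D_j,z'))$. By (ii) for the inner calls, every later anchor lies in the same hull. This proves (ii).

That hull lies in the convex tube $\{(t,x):\|x-\bar x(t)\|\le w\}$, where $w=\Lambda\sigma\sqrt b$. So the line of a stage stays in the tube on $[t_p,t_p+D_j]$. Its velocity differs from that of $\bar x$ by at most $\bar v:=2w/D_0$.

\pf{Step 5: acceleration} Put $\alpha=A/60$. By induction, the acceleration in an inner call on rung $j$ is at most
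\[
\alpha_j=Hb_j^{1+\theta}\,\sigma\,\frac{4s_j\Lambda}{D_js_j^2}=\frac{4Hb_j^\theta\sigma\Lambda}{D_j\nu}.
\]
Substituting $D_j$ and $\nu$, and using the choice of $K$ and \eqref{big}, we obtain
\[
\alpha_j\le192K^{-\theta}A\le\alpha\quad(j\ge1),\qquad
\alpha_0=2304\,KM(b_0/b)^\theta A\le\alpha .
\]
Since $b_0\ge\sqrt b$, we also have
\begin{equation}\label{speed}
\bar v/s_0\le2\sigma\Lambda/(D_0\nu)\le\alpha_0\le\alpha .
\end{equation}

It remains to check the joins. Consider the join that begins a stage, and let $s=s_j$. In the first stage of an attempt the position is already correct, and the velocity is wrong by at most $\bar v\le\alpha s$.

In a later stage, the preceding inner call started on its own stage line and lasted at most $2s$. So the particle differs from that line by at most $2\alpha s^2$ in position and $2\alpha s$ in velocity. The velocities of the old and new stage lines differ by at most $2\bar v\le2\alpha s$. After a success, the new line passes through the particle. After a failure, both lines pass through the anchor, whose age is at most $2s$, so they are at most $4\alpha s^2$ apart. In all cases the differences to be removed are at most $6\alpha s^2$ and $6\alpha s$. The joining rule needs acceleration at most $60\alpha=A$.

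Finally, consider the return to $\bar x$, with $s=\nu n$. The interrupted call has lasted at most $s$. By \eqref{speed}, $\bar v\le\alpha s$ and $w=\bar vD_0/2\le\alpha s^2$. So the differences from $\bar x$ are at most $2\alpha s^2$ and $2\alpha s$, and acceleration $20\alpha$ suffices. This proves (i).

\pf{Step 6: function values} Let the given guide be sound. By convexity each $(\widetilde P,\widetilde\phi)$ is sound, so all cuts retain $S$. Define the excess of the anchor as $E=\max\{0,f(p)-\phi(t_p)\}$. At the start of an attempt $p=P(t_p,\bar z)$, so soundness at $y=x^*$ gives $E\le\|\bar z-x^*\|\le4$.

Since $\phi$ is affine,
\[
\widetilde\phi(t)-\phi(t)=(1-\omega(t))\bigl(f(p)-\phi(t_p)\bigr).
\]
Thus a success on rung $j$ replaces $E$ by at most $(1-\omega)E+\kappa b_j$, and a failure leaves $E$ unchanged. On rung $0$, \eqref{omega} gives $\omega\ge Mb_0/n$. The quotas of all successful stages of an attempt add up to at most $3n$. After $n/b_0$ successes on rung $0$, therefore,
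\[
E\le4e^{-M}+3n\kappa=\kappa(1+3n)\le\kappa b .
\]
This proves (iii).\hfill$\Box$

\pf{Proof of \eqref{up}} Put $\Delta=(Hm^{1+\theta}\sigma)^{1/2}$. A \emph{trial} at level $\ell$ starts at rest at the origin, with a fresh sequence of cuts. It runs ${\rm Catch}(m)$ on an interval of length $\Delta$ with the guide
\[
P(t,y)=y,\qquad\phi(t)=\ell .
\]
By (i) the acceleration is at most $1$. The trial records its end point and returns to rest at the origin in time $10\Delta$, by the joining rule with $\alpha=1/10$.

If $\ell\ge f^*+\eps$, the guide is sound. Failure would then give $S\subset G_m$, contrary to Lemma~\ref{cuts}. So in this case the recorded point has value at most $\ell+\kappa m=\ell+\eps$.

Now bisect, starting from $\ell_-=f(0)-1$ and $\ell_+=f(0)$. Run a trial at the midpoint $\ell$. Set $\ell_+=\ell$ if the recorded value is at most $\ell+\eps$, and $\ell_-=\ell$ otherwise. Throughout, $\ell_-\le f^*+\eps$, and a point with value at most $\ell_++\eps$ is known. After $\lceil\log_2(1/\eps)\rceil$ trials this point has error at most $3\eps$. Its norm is at most $\Delta^2/2$, so the particle can fly there and stop in time $2\Delta$.

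The trajectory is determined by finitely many values and subgradients at points already visited, so locality holds. We conclude that
\[
T(d,3\eps)\le\bigl(11\lceil\log_2(1/\eps)\rceil+2\bigr)\Delta,\qquad
\Delta\le C_\theta M^{1/\theta}m^{1/4+\theta/2}.
\]
Here $m\le12d\ln(e/\eps)$ and $M\le C\ln(d/\eps)$. Replacing $\eps$ by $\eps/3$ gives \eqref{up} and completes the proof of Theorem~\ref{th2}.\hfill$\Box$

\heading{7. Stochastic problem in discrete time}

\pf{Proof of Corollary \ref{stoch}} For the upper bound we use the averaging scheme of \cite{NS,Nazin,Cut} with a capped step. Put $z_1=0$, $\tau_k=k(k+1)/2$, $\eta_k=\min\{ak/8,k^{-1/2}\}$, and
\[
\tau_kx_k=\tau_{k-1}x_{k-1}+kz_k,\qquad z_{k+1}=\nabla W(z_k-\eta_k\xi_k).
\]
The increments $v_k=x_k-x_{k-1}$ satisfy $(k+2)v_{k+1}-(k-1)v_k=2(z_{k+1}-z_k)$. By induction $\|v_k\|\le ak/8$. Hence $(k+2)\|v_{k+1}-v_k\|\le2\eta_k+3\|v_k\|\le ak$, and the constraint on second differences holds.

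By convexity,
\[
\mathbb E\bigl[\tau_k(f(x_k)-f^*)-\tau_{k-1}(f(x_{k-1})-f^*)\bigr]\le k\,\mathbb E\langle\xi_k,z_k-x^*\rangle .
\]
The projection gives $2\eta_k\langle\xi_k,z_k-x^*\rangle\le\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2+\eta_k^2$. Since $k/\eta_k$ is nondecreasing and $\|z_k-x^*\|\le2$, summation yields
\[
\mathbb Ef(x_t)-f^*\le\frac1{\tau_t}\Bigl(\frac{2t}{\eta_t}+\frac12\sum_{k\le t}k\eta_k\Bigr)\le\frac{32}{at^2}+\frac6{\sqrt t}.
\]

For the lower bound, the term $t^{-1/2}$ is classical \cite{NY}. For the other term take the exact oracle $\xi_k=g(x_k)$ and interpolate the iterates of any algorithm by
\[
x(k+r)=x_k+rv_k+(2r^2-r^3)(v_{k+1}-v_k),\qquad0\le r\le1 .
\]
This curve is continuously differentiable and has acceleration at most $4a$. After rescaling time it is a method that reaches $x_t$ at time $2\sqrt a\,(t-1)$. By \eqref{low}, for large $d$ its worst-case error is at least $c/(at^2)$.\hfill$\Box$

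\end{document}
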